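# Minimax forecasting with a rough calendar effect

Claude

*Autonomous unpublished manuscript*

The extended continuous chain ladder writes the density of an origin time $x$ and a delay $y$ as $f_1(x)f_2(y)f_3(x+y)$. Its forecast of outstanding events is obtained by detrending the calendar effect $f_3$ and continuing it as a constant. We determine how accurately this forecast can be estimated from $n$ exactly recorded observations, when the factors are bounded away from zero and infinity and the corners of the run-off triangle are removed. No continuity is required of $f_3$. If $f_1$ and $f_2$ have $L^2$ modulus of continuity of order $(\log 1/h)^{-\gamma}$, $0\le\gamma\le1$, the minimax rate is $n^{-2\gamma}$ for $\gamma<1/4$, $n^{-1/2}\log n$ for $\gamma=1/4$, and $n^{-1/2}$ for $\gamma>1/4$. One estimator attains these rates without knowing $\gamma$. For $\gamma>1/4$ it is asymptotically normal and efficient. The threshold comes from a resonance between the three factors that cannot occur with two. The same resonance limits aggregated tables of polynomial size to at best logarithmic rates over these classes. It also makes the model untestable when no uniform bounds are placed on the factors.

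**Keywords:** age-period-cohort model, chain ladder, minimax rate, semiparametric efficiency.

**JEL classifications:** C14, C53.

## 1 Introduction

The chain ladder predicts events that have been triggered but not yet recorded. In the continuous version of Martínez-Miranda et al. (2013) and Mammen et al. (2015), the origin time $X$ and the delay $Y$ of a recorded event have a density proportional to $f_1(x)f_2(y)$. Mammen et al. (2020) added a general calendar effect, which gives the model

$$f_1(x)f_2(y)f_3(x+y). \tag{1.1}$$

They estimate the factors at the pointwise rate $n^{-2/5}$, assuming a twice differentiable density and a calendar effect that is constant on a known recent interval.

Two questions remain. What an actuary or a demographer reports is an integral of the extrapolated density, and its optimal accuracy is not known. Moreover, the calendar effect collects changes of law, strikes and epidemics, so it is the factor least likely to be smooth. How well can the forecast be estimated, and how much regularity does this take?

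Without a calendar effect, no smoothness is needed. On each rectangle inside the support, $X$ and $Y$ are independent. Matching empirical distributions on finitely many overlapping rectangles gives the rate $n^{-1/2}$ away from the corners. The product-limit estimator of Lynden-Bell (1971) does the matching automatically; see Woodroofe (1985) and Stute and Wang (2008). One might expect an analogue for (1.1). The following example shows the obstacle.

**Example.** Let accidents, delays and reporting all follow a short cycle, such as the week, so that the density is proportional to

$$\{1+d\,\alpha(x)\cos\xi x\}\{1+d\cos\xi y\}\{1+\tau\cos\xi(x+y)\}.$$

Each factor averages to one over a cycle. Their product averages to $1+d^2\tau\alpha(x)/4$. Three fast oscillations thus imitate a slowly varying cohort effect. We call this a *resonance*. To remove it, one must find the frequency $\xi$.

We show that resonance determines the minimax rate. Suppose that the factors are bounded above and below, that the corners of the support are removed, and that $f_1,f_2$ have $L^2$ modulus of continuity of order $(\log 1/h)^{-\gamma}$. Our results are as follows.

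(i) With no further condition on $f_3$, the forecast can be estimated at rate $n^{-1/2}$ if and only if $\gamma>1/4$. In that case we give an efficient estimator and confidence intervals with uniform asymptotic coverage. Any Hölder condition on $f_1,f_2$ suffices, and so does bounded variation.

(ii) For $\gamma\le1/4$ we find the exact minimax rate, also when $f_3$ has a logarithmic modulus with exponent $\beta\le\gamma$. For $\gamma=0$ no estimator is uniformly consistent.

(iii) Over the same classes, tables with polynomially many cells give at best logarithmic rates. If no uniform bounds are imposed on the factors, no test of (1.1) has power above its level against any density.

The earlier theory of in-sample forecasting, including Lee et al. (2015) for a periodic $f_3$ and Hiabu et al. (2016) for two factors, assumes smooth components. Kuang et al. (2008, 2011) treat identification and extrapolation in the discrete model. We know of no earlier minimax or efficiency result for the forecast in (1.1).

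Thresholds for root-$n$ estimation are familiar for integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). Ritov and Bickel (1990) showed that a finite information bound can be unattainable. For those integral functionals the critical modulus is $h^{1/4}$. Here it is $(\log1/h)^{-1/4}$, and logarithmic smoothness already gives polynomial rates.

Section 2 describes the model, Sections 3 and 4 construct the estimator, and Section 5 states the theorems. Their proofs are in the Appendix.

## 2 The extended continuous chain ladder model

We observe i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, with density (1.1) on

$$\mathcal S=\{(x,y)\in[0,a]^2:\ \underline z\le x+y\le1\},\qquad \tfrac12<a<1,\quad 0<\underline z<a.$$

This is the estimation region of Mammen et al. (2020) for a trapezium. For a triangle, one also discards the corner at the origin. The ranges of $x$, $y$ and $x+y$ are $\mathcal S_1=\mathcal S_2=[0,a]$ and $\mathcal S_3=[\underline z,1]$. The sections of $\mathcal S$ on which one of these variables is fixed have lengths bounded away from zero.

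Let $\mathbb L=L^2(\mathcal S_1)\times L^2(\mathcal S_2)\times L^2(\mathcal S_3)$, with inner product $\langle\cdot,\cdot\rangle$. All $L^2$ norms are written $\|\cdot\|$. Functions on $\mathcal S_j$ are extended by zero unless we say otherwise, and triples are multiplied componentwise. For a triple $u$, put

$$\Pi u(x,y)=u_1(x)u_2(y)u_3(x+y),\qquad u_+(x,y)=u_1(x)+u_2(y)+u_3(x+y).$$

The norm of $u_+$ is taken over $\mathcal S$. The data have density $\Pi f$, where $f=(f_1,f_2,f_3)$, and $P_f$ denotes their law.

The density does not change if $f$ is multiplied by $\exp(v)$ with $v$ in

$$\mathcal N=\{(a_1+bx,\ a_2+by,\ -a_1-a_2-bz):\ a_1,a_2,b\in\mathbb R\}.$$

To remove this freedom, fix a Lipschitz probability density $w$ on $\mathcal S_3$, with mean $z_0$. It marks the period from which the calendar trend is taken. Put $\nu_1=\nu_2=1$ and $\nu_3(z)=w(z)(z-z_0)$. We call a triple $f$ *admissible* if each $f_j$ is bounded away from zero and infinity on $\mathcal S_j$ and

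$$\int f_1=1,\qquad\int f_2=1,\qquad\int\nu_3f_3=0. \tag{IC}$$

Differences of admissible triples lie in $V=\{u\in\mathbb L:\int\nu_ju_j=0,\ j=1,2,3\}$. Condition (IC) does not restrict the density, as part (ii) of the next result shows.

**Proposition 1.**

*(i) Every $v\in\mathbb L$ satisfies $\operatorname{dist}(v,\mathcal N)\le C\|v_+\|$.*

*(ii) A density (1.1) whose factors are bounded away from zero and infinity has exactly one admissible factorization.*

*(iii) If $g$ is admissible, then $\mathbb L=\mathcal N\oplus\{v:gv\in V\}$, and $\|v\|\le C\|v_+\|$ on the second summand. The constant depends on $g$ only through its upper and lower bounds.*

*Proof.* The operator of the quadratic form $\|v_+\|^2$ is multiplication by the section lengths plus an integral operator with bounded kernel. It is therefore nonnegative and Fredholm, and hence coercive on the orthogonal complement of its kernel. If $v_+=0$, applying $\partial_x\partial_y$ in the sense of distributions gives $v_3''=0$, and then $v_1'=v_2'=-v_3'$. So the kernel is $\mathcal N$, which proves (i).

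By (i), two factorizations differ by $\exp(v)$ with $v\in\mathcal N$. The function $b\mapsto\int\nu_3(z)e^{-b(z-z_0)}f_3(z)\,dz$ decreases strictly from $+\infty$ to $-\infty$. Thus (IC) determines $b$, and then $a_1$ and $a_2$. This proves (ii).

For $v\in\mathcal N$, the three numbers $\int\nu_jg_jv_j$ are

$$a_1+b\int xg_1,\qquad a_2+b\int yg_2,\qquad -b\int w(z)(z-z_0)^2g_3(z)\,dz.$$

This linear map of $(a_1,a_2,b)$ has a bounded inverse. Together with (i), this gives (iii). □

We measure regularity by

$$|u|_\gamma=\sup_{0<h\le1}\{\log(e/h)\}^{\gamma}\,\|u(\cdot+h)-u\|.$$

For $0\le\beta\le\gamma\le1$, let $\mathcal F(\gamma,\beta,M)$ be the set of admissible $f$ with $\int\Pi f=1$ and

$$M^{-1}\le f_j\le M\ \text{ on }\mathcal S_j,\qquad |f_1|_\gamma,\ |f_2|_\gamma,\ |f_3|_\beta\le M.$$

Exponent zero imposes no continuity. In particular, $\beta=0$ admits every measurable calendar effect that is bounded above and below, once $M$ is large enough.

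## 3 Estimation method

Put $(U_{i1},U_{i2},U_{i3})=(X_i,Y_i,X_i+Y_i)$. For a triple $g$, define

$$c_1(g)(x)=\int g_2(y)g_3(x+y)\,dy,\qquad c_2(g)(y)=\int g_1(x)g_3(x+y)\,dx,$$

$$c_3(g)(z)=\int g_1(x)g_2(z-x)\,dx,$$

and let $\Phi_j(g)=g_jc_j(g)$. Then $p_j=\Phi_j(f)$ is the density of $U_{ij}$. Like Lee et al. (2015) and Mammen et al. (2020), we estimate $p$ and invert $\Phi$. Our estimate of $p$, however, keeps every significant oscillation, whatever its frequency.

For $k\in\mathbb Z$, write

$$u[k]=\frac1{2\pi}\int_{-\pi}^{\pi}u(s)e^{-iks}\,ds,\qquad t_n(k)=\sqrt{\frac{\log(n+|k|)}n}.$$

Split the sample into three equal parts, dropping at most two observations. Fix a constant $K$. The next two steps use the first part only.

**Step 1.** Let $\hat p_j[k]$ be the sample mean of $(2\pi)^{-1}\exp(-ikU_{\cdot j})$. For $\alpha\in[0,1]$, let $\mathcal Q_j(\alpha)$ be the set of probability densities $u$ on $\mathcal S_j$ whose mean equals the sample mean of $U_{\cdot j}$ and which satisfy

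$$K^{-1}\le u\le K,\qquad |u|_\alpha\le K,\qquad |u[k]-\hat p_j[k]|\le Kt_n(k)\ \text{ for all }k. \tag{3.1}$$

Take the largest $\alpha$ for which this set is nonempty, and let $q_j$ be its element of least $L^2$ norm. The sets are nested, convex and weakly compact, so $q_j$ is well defined if $\mathcal Q_j(0)\ne\emptyset$.

**Step 2.** Let $g$ be the admissible solution of the backfitting equations

$$g_j=q_j/c_j(g),\qquad j=1,2,3. \tag{3.2}$$

There is at most one such solution. Indeed, two solutions $g,g'$ have the same marginals, so $\int_{\mathcal S}(\Pi g-\Pi g')\log(\Pi g/\Pi g')=0$. Hence $\Pi g=\Pi g'$, and Proposition 1 applies. Under the conditions of Theorem 1 below, both steps succeed with probability $1-O(n^{-2})$.

## 4 Forecasting

### 4.1 The forecasting method

Fix a horizon $\lambda\in(0,1]$. Continuing the calendar effect at its average level $\int wf_3$ gives the forecast

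$$\mathcal L(f)=\int wf_3\ \iint_{1<x+y\le1+\lambda}f_1(x)f_2(y)\,dx\,dy. \tag{4.1}$$

This is the predicted number of future events in $[0,a]^2$ per observed event. If $f_3$ is constant on $[1-\kappa^*,1]$ and $w$ is supported there, then (4.1) is an integral of the density forecast of Mammen et al. (2020). We study the error of estimating (4.1). Whether the future calendar effect follows the extrapolation is a separate matter.

Throughout, $\theta(f)$ denotes either $\mathcal L(f)$ or a moment $\int Gf_j$, where $j\in\{1,2\}$ and $G$ is Lipschitz and not constant on $[0,a]$. The mean delay is an example.

For admissible $g$ and $\phi\in\mathbb L$, let $R_g\phi$ be the unique $\psi$ with $g\psi\in V$ and

$$\int\Pi g\;\psi_+v_+=\langle\phi,gv\rangle\qquad\text{whenever }gv\in V. \tag{4.2}$$

By Proposition 1(iii), $R_g$ is a bounded operator on $\mathbb L$. Put $\psi_g=R_g\nabla\theta(g)$ and

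$$J(u)=\theta(u)-\int\psi_{g,+}\Pi u.$$

This is a cubic polynomial in $u$, and by (4.2) its derivative at $g$ vanishes on $V$. Let the symmetric bilinear form $Q$ and the cubic form $J_3$ be its Taylor terms of orders two and three at $g$. With $\Delta=f-g$,

$$\theta(f)=\theta(g)+\int\psi_{g,+}\,d(P_f-P_g)+Q(\Delta,\Delta)+J_3(\Delta). \tag{4.3}$$

Any two of $x$, $y$ and $x+y$ are coordinates of the plane. Therefore $Q$ has a square integrable kernel, that is, $Q\in\mathbb L\otimes\mathbb L$. Let $\Psi$ be the function on $\mathcal S\times\mathcal S$ obtained by applying $\phi\mapsto(R_g\phi)_+$ to both arguments of this kernel.

**Step 3.** With $P'$ and $P''$ the empirical measures of the second and third parts of the sample, compute

$$\theta(g)+\int\psi_{g,+}\,d(P'-P_g)+\iint\Psi\,d(P'-P_g)\,d(P''-P_g). \tag{4.4}$$

The estimator $\hat\theta$ is the average of (4.4) over the three cyclic orderings of the parts. Let $\hat\sigma^2$ be the average of the three empirical variances of $\psi_{g,+}$ under $P'$. If any step fails, put $\hat\theta=0$ and $\hat\sigma=1$.

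### 4.2 Comparison with other approaches

Several ingredients are borrowed. The aim of an estimate that is as regular as the truth is taken from Donoho (1995). Second-order corrections follow Bickel and Ritov (1988), Laurent (1996) and Robins et al. (2008), and the exchange of subsamples follows Schick (1986). Cai and Low (2005) use thresholding to estimate a quadratic functional.

The feature specific to (1.1) is the cubic term $J_3$. Its kernel is singular, and the correction in (4.4) does not remove it. We control it through the identity

$$\int\Pi u=4\pi^2\sum_ku_1[k]\,u_2[k]\,\overline{u_3[k]}, \tag{4.5}$$

which is familiar from the counting of arithmetic progressions (Roth, 1953). It shows that the error of $g$ should be measured by the $\ell^3$ norm of its Fourier coefficients. That norm can be polynomially small even when the $L^2$ error decreases only logarithmically. A histogram or a kernel smoother suppresses high frequencies and so leaves their contribution to (4.5) as a bias.

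The identity also gives a heuristic for the threshold. Among $e^L$ frequencies, a coefficient of $f_3$ smaller than $\sqrt{L/n}$ cannot be located. At those frequencies, $f_1$ and $f_2$ can each have norm $L^{-\gamma}$. The undetected resonance is then $n^{-1/2}L^{1/2-2\gamma}$, which is summable over dyadic $L$ exactly when $\gamma>1/4$.

## 5 Theoretical results

Define

$$r_n=\begin{cases}n^{-(2\gamma+\beta)/(1+2\beta)},&\gamma<1/4,\\ n^{-1/2}\log n,&\gamma=1/4,\\ n^{-1/2},&\gamma>1/4.\end{cases}$$

Let $\rho_n=r_n$ for $\gamma\le1/4$ and $\rho_n=n^{-1/2}(\log n)^{1/2-2\gamma}$ for $\gamma>1/4$. In all statements, $0\le\beta\le\gamma\le1$ and $\mathcal F=\mathcal F(\gamma,\beta,M)$. The constant $K$ in (3.1) is fixed and at least $K_0$, where $K_0$ depends only on $M$ and $\mathcal S$. The constant $M_0$ depends only on $\mathcal S$, $w$ and $\theta$.

We begin with a linear approximation.

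**Theorem 1.** *Let $\gamma>0$. Then*

$$\hat\theta-\theta(f)=\frac1n\sum_{i=1}^n\big\{\psi_{f,+}(X_i,Y_i)-\mathbb E_f\psi_{f,+}\big\}+\mathrm{Rem}_n,$$

*where $\sup_{f\in\mathcal F}\mathbb E_f(|\mathrm{Rem}_n|\wedge1)=O(\rho_n)$. The functions $\psi_{f,+}$ are bounded uniformly over $\mathcal F$.*

The main result is that the resulting rate cannot be improved.

**Theorem 2.** *Let $M\ge M_0$. There are constants $0<c<C$ such that, for all large $n$,*

$$c\,r_n\le\inf_{T}\sup_{f\in\mathcal F}\mathbb E_f\big(|T-\theta(f)|\wedge1\big)\le\sup_{f\in\mathcal F}\mathbb E_f\big(|\hat\theta-\theta(f)|\wedge1\big)\le C\,r_n,$$

*where the infimum is over all estimators.*

The estimator uses neither $\gamma$ nor $\beta$. Regularity of the calendar effect up to $\beta=\gamma$ improves the rate below the threshold, but does not move the threshold.

**Theorem 3.** *Let $\gamma>1/4$ and $\sigma^2(f)=\operatorname{Var}_f\psi_{f,+}(X,Y)$. Uniformly over $f\in\mathcal F$, $\sigma(f)$ is bounded away from zero, $\hat\sigma-\sigma(f)\to0$ in probability, and*

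$$\sqrt n\,\{\hat\theta-\theta(f)\}/\hat\sigma\ \xrightarrow{d}\ N(0,1).$$

*Moreover, $\sigma^2(f)$ is the semiparametric efficiency bound: it is the supremum of the Cramér–Rao bounds at $s=0$ over the submodels with densities proportional to $\Pi f\exp(sv_+)$, where $v$ is Lipschitz.*

The last result concerns aggregation and testing.

**Theorem 4.**

*(i) Let $M\ge M_0$ and $b>0$. Suppose that $T$ depends on the data only through the counts in a nonrandom partition of $\mathcal S$ into at most $n^b$ convex cells. Then, for some $c>0$ and all large $n$,*

$$\sup_{f\in\mathcal F}\mathbb E_f\big(|T-\theta(f)|\wedge1\big)\ge c\,(\log n)^{-(2\gamma+\beta)}.$$

*(ii) Fix $n$. If a test rejects with probability at most $\alpha$ under every density (1.1) with positive $C^\infty$ factors, then it rejects with probability at most $\alpha$ under every density on $\mathcal S$.*

Part (ii) parallels the theorem of Shah and Peters (2020) on conditional independence. The model without a calendar effect, in contrast, can be checked by a permutation test on any rectangle in $\mathcal S$.

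The lower bounds allow $f_3$ to oscillate up to the present. If $f_3$ is known to be exactly constant on a given interval, the data in that strip follow a two-factor model, and the lower bounds caused by resonance do not apply.

## 6 Conclusion

A calendar effect changes what the chain ladder requires of the other two factors. Some continuity becomes necessary, and the amount needed for root-$n$ forecasting is a logarithmic modulus with exponent above $1/4$. Given this, upper and lower bounds on the calendar effect suffice for efficient estimation on the trimmed region.

The estimator is a theoretical construction, since (3.1) contains exponentially many nontrivial constraints. We have not treated the corners of the triangle, unequal exponents for $f_1$ and $f_2$, or the exact rates for $\beta>\gamma$.

## A Technical appendix

Constants $C,c>0$ may change from line to line. They may depend on $\mathcal S,w,\theta,M,K,\gamma,\beta$ and on constants in the hypotheses of a statement, but not on $n$, $f$ or the data. We take $n$ large.

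### A.1 Proof of Theorem 1

We regard functions on $(-\pi,\pi)$ as periodic. Let $\|u\|_{[r]}$ be the $\ell^r$ norm of $(u[k])$, put $\ell(N)=\log(e+|N|)$, and define

$$\|u\|_H=\sup_{N\ge0}\ell(N)^\gamma\Big(\sum_{|k|\ge N}|u[k]|^2\Big)^{1/2},\qquad \|u\|_{A_\alpha}=\sup_{N\ge0}\ell(N)^\alpha\sum_{|k|\ge N}|u[k]|.$$

The statements "$u\in H$", "$u\in A_\alpha$" and "$u$ is bounded" mean that the corresponding norm is at most $C$. The $[r]$ norm of a triple is the sum over its components. A triple $\phi$ of periodic functions is *regular* if $\phi_1,\phi_2\in A_\gamma$ and $\phi_3\in A_{2\gamma}$. Periodic Lipschitz functions lie in every $A_\alpha$. When $w$, $G$ and $\nu_j$ serve as test functions, we extend them in this way.

The norm $\|u\|_H$ is equivalent to $\|u\|+|u|_\gamma$. For one direction, average Parseval's formula for $\|u(\cdot+h)-u\|^2$ over $0<h<1/N$. For the other, split it at $|k|=h^{-1/2}$. In particular, products of bounded functions in $H$ lie in $H$.

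If $|k+l|\ge N$, then $|k|\ge N/2$ or $|l|\ge N/2$. Young's inequality therefore gives

$$\|uv\|_{A_\alpha}\le C\|u\|_{A_\alpha}\|v\|_{A_\alpha},\quad \|uv\|_H\le C\|u\|_{A_\gamma}\|v\|_H,\quad \|uv\|_{[r]}\le\|u\|_{[1]}\|v\|_{[r]}. \tag{A.1}$$

Write $u\star v$ for any of the three operations defining $c_1,c_2,c_3$. In each case $|(u\star v)[k]|=2\pi|u[k]||v[k]|$. By Hölder's inequality,

$$\begin{aligned}\|u\star v\|_{[1]}&\le C\|u\|\|v\|,&\|u\star v\|_{[6/5]}&\le C\|u\|_{[3]}\|v\|,\\ \|u\star v\|_{A_\gamma}&\le C\|u\|_H\|v\|,&\|u\star v\|_{A_{2\gamma}}&\le C\|u\|_H\|v\|_H.\end{aligned} \tag{A.2}$$

The inequalities of Hölder and Young together give

$$\begin{aligned}\|u\,(u'\star u'')\|_{[3]}&\le C\|u\|_{[3]}\|u'\|\|u''\|,\\ \|u\,(u'\star u'')\|_{[6]}&\le C\|u\|_{[3]}\|u'\|_{[3]}\|u''\|.\end{aligned} \tag{A.3}$$

Both bounds remain true when $u,u',u''$ are permuted on the right.

Let $W=\mathcal N^\perp$. Since $\langle\Phi(u),v\rangle=\int\Pi u\,v_+$, the map $\Phi$ is a continuous cubic polynomial from $\mathbb L$ to $W$. Write

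$$\Phi(g+u)=\Phi(g)+D_gu+N_g(u),$$

where $D_g$ is linear. Each term of $N_g(u)$ has the form in (A.3), with at least two factors taken from $u$.

**Lemma 1.** *Let $g$ be admissible with $C^{-1}\le g_j\le C$.*

*(i) The map $D_g:V\to W$ has the inverse $r\mapsto gR_g(r/g)$, and $\|R_g\|\le C$. Also $\langle R_g\phi,D_gu\rangle=\langle\phi,u\rangle$ for $u\in V$.*

*(ii) If $\Phi_1(g),\Phi_2(g)\in H$, then $g_1,g_2\in H$.*

*For the remaining parts, assume $g_1,g_2\in H$.*

*(iii) There is a regular triple $m$ with $m_j=1/c_j(g)$ on $\mathcal S_j$.*

*(iv) If $\phi$ is bounded and $\phi_1,\phi_2\in H$, then the same holds for $R_g\phi$.*

*(v) For periodic $\phi$, the triple $R_g\phi$ has a periodic extension with $\|R_g\phi\|_{[r]}\le C\|\phi\|_{[r]}$ for $1\le r\le2$. This extension is regular if $\phi$ is. Moreover, $\|u\|_{[3]}\le C\|D_gu\|_{[3]}$ for $u\in V$.*

Put $\varepsilon_n=\rho_n^{1/3}$. Then

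$$\varepsilon_n\le Cn^{-c},\qquad t_n(0)+\rho_n\le C\varepsilon_n,\qquad n^{-c}t_n(0)\le C\rho_n,$$

the last inequality holding for every fixed $c>0$.

The calendar effect cannot be estimated in norm when $\beta=0$, so we need a weaker notion of small error. Consider sequences $b_k\ge0$ with $\sum_{|k|\ge N}b_k\le C\ell(N)^{-2\gamma}$ for all $N\ge0$. Call $v$ *negligible* if $\|v\|\le C$ and every such sequence satisfies

$$\sum_kb_k|v[k]|\le\begin{cases}C\{t_n(0)+\rho_n\}&\text{always},\\ C\rho_n&\text{if }\sup_kb_k\le Cn^{-c}\text{ for a fixed }c>0.\end{cases} \tag{A.4}$$

Sums of negligible functions are negligible. So are their products with functions in $A_{2\gamma}$, because both conditions on $(b_k)$ survive convolution with the absolute Fourier coefficients of such a function. By the Cauchy–Schwarz inequality, any $v$ with $\|v\|\le C\{t_n(0)+\rho_n\}$ is negligible.

Now let $v$ be negligible, let $u\in H$, and take $b_k=\min(|u[k]|,|v[k]|)^2$. The first line of (A.4) gives $\sum b_k^{3/2}\le Cn^{-c}$. The second line then applies and gives $\sum b_k^{3/2}\le C\rho_n$. Writing $|u[k]||v[k]|$ as a minimum times a maximum, we obtain

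$$\|u\star v\|_{[6/5]}\le C\varepsilon_n,\qquad\text{and}\qquad \|v\|_{[3]}\le C\varepsilon_n\ \text{ if also }v\in H. \tag{A.5}$$

**Lemma 2.** *Outside an event of probability $O(n^{-2})$ determined by the first part of the sample, Steps 1 and 2 succeed, $C^{-1}\le g_j\le C$, and $g_j,p_j,q_j\in H$ for $j=1,2$. Furthermore,*

$$\Delta=f-g=\delta-(0,0,\zeta),$$

*where $\|\delta\|\le C$, $\|\delta\|_{[3]}\le C\varepsilon_n$, and $\zeta$ is negligible.*

We first deduce the theorem and then prove the lemmas. Condition on the first part of the sample, outside the exceptional event. Write $D,N,R,\psi$ for $D_g,N_g,R_g,\psi_g$, and let $I$ be the indicator of $(1,1+\lambda]$. The gradient of $\mathcal L$ at $g$ is

$$\Big(\big(\textstyle\int wg_3\big)\,g_2\star I,\quad \big(\int wg_3\big)\,g_1\star I,\quad w\int(g_1\star g_2)I\Big). \tag{A.6}$$

It is regular by (A.2), and so is the gradient of a moment. Hence $\psi$ is regular by Lemma 1(v). The same argument applies to $\psi_f$, which is therefore bounded.

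*The second derivative of $J$.* Call a triple $u$ *small* if $\|u\|\le C$, $u_1,u_2\in H$, and $u$ has $[3]$ norm at most $C\varepsilon_n$ after a negligible function has been subtracted from $u_3$. Thus $\Delta$ is small. We claim that, for small $u$ and for $g^*=g$ or $g^*=(f+g)/2$,

$$\nabla^2J(g^*)u\ \text{ is regular and has }[6/5]\text{ norm at most }C\varepsilon_n. \tag{A.7}$$

Up to sign, the integral term of $J$ contributes to the first component

$$\begin{aligned}&\psi_1(u_2\star g_3^*)+(\psi_2u_2)\star g_3^*+u_2\star(\psi_3g_3^*)\\ &\quad+\psi_1(g_2^*\star u_3)+(\psi_2g_2^*)\star u_3+g_2^*\star(\psi_3u_3).\end{aligned}$$

Each convolution has a factor in $H$, so this function lies in $A_\gamma$. The norm bound follows from (A.1) and (A.2), and from (A.5) for the negligible part of $u_3$. The second component is symmetric to the first. In the third component, both factors of each convolution lie in $H$, and one of them has $[3]$ norm $O(\varepsilon_n)$. This gives membership of $A_{2\gamma}$ and the norm bound. The derivative of (A.6) is handled in the same way, using $|\int wu_3|\le C\varepsilon_n$. This proves (A.7).

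*The cubic term.* Let $\psi'$ be regular and let $u\in H$ be supported on $\mathcal S_2$. Then

$$\Big|\iint\psi'_+(x,y)\,\delta_1(x)u(y)\zeta(x+y)\,dx\,dy\Big|\le C\rho_n. \tag{A.8}$$

Indeed, this is the integral of $\zeta$ against

$$(\psi_1'\delta_1)\star u+\delta_1\star(\psi_2'u)+\psi_3'(\delta_1\star u).$$

That function lies in $A_{2\gamma}$ and its Fourier coefficients are $O(\varepsilon_n)$, so (A.4) applies. The same bound holds with the indices 1 and 2 exchanged.

By (4.5), (A.1) and Hölder's inequality, $|\int\psi_+\Pi\delta|\le C\varepsilon_n^3$. The cubic term of $\mathcal L$ is $\int w\Delta_3\cdot\int(\delta_1\star\delta_2)I$, which is also $O(\varepsilon_n^3)$. Together with (A.8), these bounds give

$$|J_3(\Delta)|\le C\rho_n. \tag{A.9}$$

*The quadratic term.* Put $\bar\Delta=D^{-1}(p-q)$. By Lemma 1(i),

$$\int(R\phi)_+\,d(P_f-P_g)=\langle\phi,\bar\Delta\rangle.$$

So the last term of (4.4) has conditional mean $Q(\bar\Delta,\bar\Delta)$.

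We have $D(\bar\Delta-\Delta)=N(\Delta)$. Every term of $N(\Delta)$ contains $\delta_1$ or $\delta_2$. Hence $\|\bar\Delta-\Delta\|_{[3]}\le C\varepsilon_n$ by (A.3) and Lemma 1(v). Also $\bar\Delta_1,\bar\Delta_2\in H$ by parts (i) and (iv) of that lemma. Thus $\bar\Delta$ is small.

Let $\phi'=\frac12\nabla^2J(g)(\bar\Delta+\Delta)$ and $\psi'=R\phi'$. By (A.7) and Lemma 1(v), $\psi'$ is regular and $\|\psi'\|_{[6/5]}\le C\varepsilon_n$. Now

$$\begin{aligned}Q(\bar\Delta,\bar\Delta)-Q(\Delta,\Delta)&=\langle\phi',\bar\Delta-\Delta\rangle=\langle\psi',N(\Delta)\rangle\\ &=\langle\psi',N(\delta)\rangle-\iint\psi_+'\,\{\delta_1(x)f_2(y)+g_1(x)\delta_2(y)\}\,\zeta(x+y)\,dx\,dy.\end{aligned}$$

By (A.3), $\|N(\delta)\|_{[6]}\le C\varepsilon_n^2$, so the first term is $O(\varepsilon_n^3)$. The second is covered by (A.8). Therefore

$$|Q(\bar\Delta,\bar\Delta)-Q(\Delta,\Delta)|\le C\rho_n. \tag{A.10}$$

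Next write $P'-P_g=(P'-P_f)+(P_f-P_g)$, and likewise for $P''$. The conditional variance of the last term of (4.4) is then at most

$$Cn^{-2}\|\Psi\|^2+Cn^{-1}\|R\,\nabla^2J(g)\bar\Delta\|^2\le Cn^{-2}+Cn^{-1}\varepsilon_n^2\le C\rho_n^2.$$

Combining this with (4.3), (A.9) and (A.10), we find that (4.4) equals

$$\theta(f)+\int\psi_+\,d(P'-P_f)$$

up to an error with conditional mean square $O(\rho_n^2)$.

*The linear term.* Since $\nabla J$ is quadratic, $\nabla J(f)-\nabla J(g)=\nabla^2J((f+g)/2)\Delta$. By (A.7), this has $L^2$ norm $O(\varepsilon_n)$. Also $\nabla J(g)\perp V$. For $fv\in V$, (4.2) thus gives

$$\Big|\int\Pi f\,(\psi_{f,+}-\psi_+)v_+\Big|=|\langle\nabla J(f),fv\rangle|\le C\varepsilon_n\|v\|.$$

By Proposition 1(iii), we may take $v_+=\psi_{f,+}-\psi_+$ and conclude that

$$\|\psi_{f,+}-\psi_+\|\le C\varepsilon_n. \tag{A.11}$$

Replacing $\psi_+$ by $\psi_{f,+}$ therefore causes an error of mean square $O(\varepsilon_n^2/n)=O(\rho_n^2)$. Averaging over the three orderings proves the theorem. □

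*Proof of Lemma 1.* (i) The bound on $R_g$ follows from Proposition 1(iii). The last identity follows from (4.2) and

$$\langle D_g(gv),v'\rangle=\int\Pi g\,v_+v'_+.$$

Let $r\in W$ and $v=R_g(r/g)$. The displayed expression equals $\langle r,v'\rangle$ when $gv'\in V$ and when $v'\in\mathcal N$, and hence for all $v'$. So $D_g(gv)=r$. Injectivity follows from Proposition 1(iii).

(ii) Proposition 1(i) implies

$$\|v\|\le C\Big(\|v_+\|+\Big|\int v_1\Big|\Big)\qquad\text{if }v_3=0. \tag{A.12}$$

Indeed, for the nearest element of $\mathcal N$, the condition $v_3=0$ controls $b$ and $a_1+a_2$, and $\int v_1$ then controls $a_1$.

We use a shift that leaves calendar time fixed. Put $u^h=(u_1(\cdot+h),u_2(\cdot-h),u_3)$ and $\omega=\{\log(e/h)\}^{-\gamma}$. The marginals of $\Pi g^h$ are $\Phi(g)^h$. Let $l_j=\log g_j$ on $\mathcal S_j$, extended by zero, and let $v\in\mathbb L$ be the restriction of $l^h-l$. Then $v$ is bounded, $v_3=0$ and $\int v_1=O(h)$. Outside a set of area $O(h)$, we have $\Pi g^h=\Pi g\exp(v_+)$. Hence

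$$\|v_+\|^2\le C\int\Pi g\,(e^{v_+}-1)v_+\le C\langle\Phi(g)^h-\Phi(g),v\rangle+Ch\le C\omega\|v\|+Ch.$$

By (A.12), $\|v\|\le C\omega$. So $\|g_j^h-g_j\|\le C\omega$ for $j=1,2$.

(iii) Let $\alpha=\gamma$ for $j=1,2$ and $\alpha=2\gamma$ for $j=3$. The function $u=c_j(g)+\operatorname{dist}(\cdot,\mathcal S_j)$ lies in $A_\alpha$. It is at least $1/C$ on the circle, because $c_j(g)$ dominates a fixed continuous nonnegative function that is positive on $\mathcal S_j$. The functions with these two properties form a compact set in the norm $[1]$.

Wiener's lemma states that a nowhere vanishing function with summable Fourier coefficients has a reciprocal with summable Fourier coefficients (Katznelson, 2004). By compactness, there is thus a fixed finite family of trigonometric polynomials containing some $T$ for which $r=1-Tu$ satisfies $\|r\|_{[1]}<1/2$. If $i$ frequencies have a sum of modulus at least $N$, one of them has modulus at least $N/i$. Therefore

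$$\|r^i\|_{A_\alpha}\le Ci\,2^{-i}(1+\log i)^\alpha,\qquad i\ge1.$$

It follows that $m_j=1/u=T\sum_{i\ge0}r^i\in A_\alpha$.

(iv) Let $\psi=R_g\phi$. By (4.2) and the definition of $V$, there are numbers $\mu_j$ with $|\mu_j|\le C\|\phi\|$ such that, for $\{i,j,l\}=\{1,2,3\}$,

$$c_j(g)\psi_j+(\psi_ig_i)\star g_l+g_i\star(\psi_lg_l)=\phi_j+\mu_j\nu_j\qquad\text{on }\mathcal S_j. \tag{A.13}$$

Hence $\psi$ is bounded. Extend it by zero. The first two marginals of $F=\Pi g\,\psi_+$ are $g_j(\phi_j+\mu_j)\in H$. With $v\in\mathbb L$ the restriction of $\psi^h-\psi$,

$$F(x+h,y-h)-F(x,y)=\Pi g\,v_++(\Pi g^h-\Pi g)\,\psi_+^h.$$

The last term has $L^2$ norm $O(\omega)$. Multiply by $v_+$ and integrate over the plane. Since $v_3=0$, we obtain $\|v_+\|^2\le C\omega\|v\|$. Again $\int v_1=O(h)$, so (A.12) gives $\|v\|\le C\omega$.

(v) By (A.13), the formula

$$\psi_j=m_j\{\phi_j+\mu_j\nu_j-(\psi_ig_i)\star g_l-g_i\star(\psi_lg_l)\}$$

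defines an extension of $R_g\phi$. The terms in braces other than $\phi_j$ have $[1]$ norm at most $C\|\phi\|\le C\|\phi\|_{[r]}$, which gives the norm bound. If $\phi$ is regular, then $\psi_1g_1,\psi_2g_2\in H$ by (iv). So $\psi$ is regular by (A.1), (A.2) and (iii). Finally, for $u\in V$,

$$|\langle\phi,u\rangle|=|\langle R_g\phi,D_gu\rangle|\le C\|\phi\|_{[3/2]}\|D_gu\|_{[3]},$$

and the last claim follows by duality. □

*Proof of Lemma 2.* Put $(\gamma_1,\gamma_2,\gamma_3)=(\gamma,\gamma,\beta)$. A shift of $c_j(f)$ can be placed on $f_1$ or $f_2$, so $|p_j|_{\gamma_j}\le2M^3$. Also, $p_j$ has positive upper and lower bounds depending only on $M$ and $\mathcal S$.

By Hoeffding's inequality, $|\hat p_j[k]-p_j[k]|>t_n(k)$ has probability at most $4(n+|k|)^{-3}$. Outside an event of probability $O(n^{-2})$, none of these deviations occurs and the three sample means are within $Ct_n(0)$ of their expectations. Add to $p_j$ a linear function on $\mathcal S_j$, with integral zero and slope $O(t_n(0))$, so that its mean equals the sample mean. The result belongs to $\mathcal Q_j(\gamma_j)$ if $K\ge K_0(M,\mathcal S)$. Thus $q_j$ exists and lies in $\mathcal Q_j(\gamma_j)$. In particular,

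$$|(q_j-p_j)[k]|\le C\min\{t_n(k),\ell(k)^{-\beta}\}.$$

The constraints on the masses and means also give $q\in W$.

We show that $q_j-p_j$ is negligible. Fix $s\in(0,1]$ and let $(b_k)$ be as in (A.4). The frequencies $|k|\le n^s$ contribute at most $Ct_n(0)\min(1,n^s\sup_kb_k)$. Group the others according to $L\le\ell(k)<2L$, where $L=2^is\log n$ and $i\ge0$. They contribute at most

$$C\sum_LL^{-2\gamma}\min\big\{\sqrt{L/n},\,L^{-\beta}\big\}\le C\rho_n. \tag{A.14}$$

For $\gamma>1/4$, this sum is of the order of its first term. For $\gamma<1/4$, it is of the order of the term with $L\asymp n^{1/(1+2\beta)}$. For $\gamma=1/4$, it consists of $O(\log n)$ terms equal to $n^{-1/2}$ and a geometric tail. Choosing $s$ smaller than the exponent $c$ in (A.4) proves the claim. By (A.5), $\|q_j-p_j\|_{[3]}\le C\varepsilon_n$ for $j=1,2$.

Next we absorb the error of $q_3$ into the calendar effect. On $\mathcal S_3$, put

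$$\zeta=\frac{q_3-p_3}{c_3(f)}-\mu_0\nu_3,\qquad f^\circ=(f_1,f_2,f_3+\zeta),$$

with $\mu_0$ chosen so that $\int\nu_3\zeta=0$. Lemma 1(iii), applied to $f$, and (A.4) show that $|\mu_0|\le C\{t_n(0)+\rho_n\}$ and that $\zeta$ is negligible. Since $f_3^\circ=q_3/c_3(f)-\mu_0\nu_3$, the triple $f^\circ$ is admissible, with uniform upper and lower bounds.

Let $p^\circ=\Phi(f^\circ)$. Then

$$p_1^\circ-p_1=f_1(f_2\star\zeta),\qquad p_2^\circ-p_2=f_2(f_1\star\zeta),\qquad p_3^\circ-q_3=-\mu_0\nu_3c_3(f).$$

By (A.5) and Young's inequality, $\|p^\circ-q\|_{[3]}\le C\varepsilon_n$. The first two components of $p^\circ-q$ lie in $H$, so their $L^2$ norms are at most $CN^{1/6}\varepsilon_n+C\ell(N)^{-\gamma}$ for every $N\ge1$. The third has $L^2$ norm $O(|\mu_0|)$. Hence $\|p^\circ-q\|\to0$ uniformly.

By Lemma 1(i), the map

$$u\mapsto D_{f^\circ}^{-1}\{q-p^\circ-N_{f^\circ}(u)\}$$

is a contraction of a ball of radius $C\|q-p^\circ\|$ in $V$. Its fixed point $u$ gives $g=f^\circ+u$ with $\Phi(g)=q$ and $\|g-f^\circ\|\to0$. Then $c_j(g)-c_j(f^\circ)\to0$ in supremum norm. So $g_j=q_j/c_j(g)$ is bounded above and below, and $g$ is the admissible solution of (3.2). By Lemma 1(ii), $g_1,g_2\in H$.

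Finally, let $\delta=f^\circ-g\in V$. Since $D_g\delta=p^\circ-q-N_g(\delta)$, Lemma 1(v) and (A.3) give

$$\|\delta\|_{[3]}\le C\varepsilon_n+C\|\delta\|\,\|\delta\|_{[3]}.$$

The last term can be absorbed because $\|\delta\|\to0$. □

### A.2 Proof of Theorem 2

The upper bound follows from Theorem 1 for $\gamma>0$ and is trivial for $\gamma=0$. For the lower bound, we compare the uniform density, whose admissible triple is $f^0$, with a mixture over unknown frequencies. The second moment method for such mixtures is standard (Ingster and Suslina, 2003).

By symmetry, a moment may be assumed to concern $f_1$. Choose a Lipschitz function $\alpha$ on $[0,a]$ with $|\alpha|\le1$ and $\int_{\mathcal S}\alpha(x)\,dx\,dy=0$. For $\theta=\mathcal L$, let it be positive on $[1-a,a]$. For a moment, let it be a positive multiple of $G$ minus a constant. For a positive function $\Omega(x)$, define in these two cases

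$$\theta_\Omega=\frac1{|\mathcal S|}\iint_{[0,a]^2}\Omega(x)I(x+y)\,dx\,dy\qquad\text{and}\qquad\theta_\Omega=\frac{\int G\Omega}{\int\Omega},$$

respectively. There is a constant $c_\theta>0$ such that, if $\Omega=1+s\alpha+O(s^2)$ uniformly, then

$$\theta_\Omega=\theta(f^0)+c_\theta s+O(s^2). \tag{A.15}$$

For $\gamma>1/4$, take the density $(1+n^{-1/2}\alpha)/|\mathcal S|$. The chi-square divergence of its $n$-fold product from $P_{f^0}^{\otimes n}$ is bounded. By (A.15), this gives the lower bound $cn^{-1/2}$.

*Construction for $\gamma\le1/4$.* Fix a small $\eta>0$. We use oscillations $s=1,\dots,m$ with levels $L_s$ and amplitudes $d_s\le\tau_s=\eta\sqrt{L_s/n}$.

(a) If $\gamma<1/4$, take $m=1$, $L_1=n^{1/(1+2\beta)}$ and $d_1=\eta L_1^{-\gamma}$. Then $\tau_1=\eta L_1^{-\beta}$.

(b) If $\gamma=1/4$, take $d_s=\tau_s$. For each power of two $L\in[n^{3/5},n^{2/3}]$, use $\lfloor nL^{-3/2}\rfloor$ oscillations of level $L$.

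In both cases $L_s\ge n^{3/5}$, $m\le Cn^{1/10}$ and $\sum_s\tau_s\le C\eta$. For $L>0$, we also have

$$\sum_{L_s\ge L}d_s^2\le CL^{-2\gamma},\qquad\sum_{L_s\ge L}\tau_s^2\le CL^{-2\beta},\qquad S:=\sum_sd_s^2\tau_s\asymp\eta^3r_n. \tag{A.16}$$

Let $k_s$ be independent and uniform on $\{1,\dots,\lceil e^{L_s}\rceil\}$, and put $\xi_s=n^2(9^{s-1}+9^mk_s)$. Then $\log\xi_s\le CL_s$. With $\Omega=\prod_s(1+d_s^2\tau_s\alpha/4)^{-1}$, define

$$u_1(x)=\Omega(x)\prod_s\{1+d_s\alpha(x)\cos\xi_sx\},\qquad u_2(y)=\prod_s(1+d_s\cos\xi_sy),$$

$$u_3(z)=\frac1{|\mathcal S|}\prod_s(1+\tau_s\cos\xi_sz).$$

Let $f^\xi$ be the admissible factorization of $\Pi u/\int\Pi u$. On $\mathcal S$, expansion of the cosines gives

$$\Pi u(x,y)=\frac1{|\mathcal S|}\prod_s\ \sum_{v\in\{-2,\dots,2\}^2}B_s(v;x)\,e^{i\xi_sv\cdot(x,y)}. \tag{A.17}$$

Here $B_s(0;x)=1$ by the choice of $\Omega$. The coefficients $B_s(v;x)=B_s(-v;x)$ are real, and their Lipschitz norms for $v\ne0$ sum to $O(\tau_s)$. We include the supremum in the Lipschitz norm.

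Let $\xi'$ be a second choice of frequencies. Uniqueness of base 9 expansions with digits $-4,\dots,4$ shows that

$$\sum_s(\xi_sv_s+\xi_s'v_s')=0\iff v_s'=-v_s\text{ for all }s\ \text{ and }\ \sum_s(k_s-k_s')v_s=0. \tag{A.18}$$

A nonzero sum has length at least $n^2$. By the divergence theorem, any convex $E\subset[0,1]^2$ and Lipschitz $B$ satisfy

$$\Big|\int_EB\,e^{iv\cdot(x,y)}\,dx\,dy\Big|\le C\|B\|_{\rm Lip}/|v|. \tag{A.19}$$

The analogous bound holds on intervals. Since $\prod_s(1+C\tau_s)\le C$, the terms of nonzero frequency contribute $O(n^{-2})$ in total to each integral below.

*The value of the target.* It follows that $\int\Pi u=1+O(n^{-2})$ and, because $\int\nu_3=0$, that $\int\nu_3u_3=O(n^{-2})$. The trend $b$ needed to achieve (IC) is therefore $O(n^{-2})$. Dropping the nonzero frequencies in the definition of $\theta$ gives $\theta(f^\xi)=\theta_\Omega+O(n^{-2})$. Since $\Omega=1-S\alpha/4+O(S^2)$, (A.15) and (A.16) yield, for small $\eta$,

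$$\theta(f^\xi)\le\theta(f^0)-c\,r_n\qquad\text{for every }\xi. \tag{A.20}$$

*Membership of $\mathcal F$.* The $u_j$ have uniform upper and lower bounds. Given $h$, split each product according to whether $\xi_s\le h^{-1/2}$. The low-frequency part has Lipschitz constant $O(h^{-1/2})$, so its increments are $O(\sqrt h)$. The endpoints of $\mathcal S_j$ also contribute $O(\sqrt h)$.

The remaining indices satisfy $L_s\ge c\log(e/h)$. Expand the logarithm of their product to first order and use the orthogonality of distinct integer frequencies on $(-\pi,\pi)$. For $j=1,2$, this shows that the product is within $C(\sum d_s^2)^{1/2}$ of one in $L^2$, the sum being over those indices. For $j=3$, replace $d_s$ by $\tau_s$. By (A.16), $f^\xi\in\mathcal F$ once $M\ge M_0$.

*The second moment.* Let $\xi'$ be an independent copy of $\xi$, and let $\mathcal D=\{s:k_s=k_s'\}$. Let $\mathcal E$ be the event that $\sum_{s\notin\mathcal D}(k_s-k_s')v_s=0$ for some $v_s\in\{-2,\dots,2\}^2$, not all zero. Such a relation needs at least two nonzero $v_s$. By (A.17)–(A.19),

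$$|\mathcal S|\int\Pi f^\xi\,\Pi f^{\xi'}\le\prod_{s\in\mathcal D}(1+C\tau_s^2)\Big\{1+C\,1_{\mathcal E}\Big(\sum_s\tau_s^2\Big)^2\Big\}+Cn^{-2}.$$

In case (a), $\mathcal E$ is empty. In case (b), $n(\sum_s\tau_s^2)^2\le Cn^{2/5}$. A given relation determines one of the $k_s$ from the other variables, so

$$\mathbb P(\mathcal E\mid\mathcal D)\le C\,25^m\exp(-n^{3/5}).$$

Choose $\eta$ so that $Cn\tau_s^2\le L_s/2$. The chi-square divergence of the mixture $\mathbb E_\xi P_{f^\xi}^{\otimes n}$ from $P_{f^0}^{\otimes n}$ then satisfies

$$\begin{aligned}1+\chi^2&=\mathbb E\Big(|\mathcal S|\int\Pi f^\xi\,\Pi f^{\xi'}\Big)^n\\ &\le\{1+o(1)\}\prod_s(1+e^{-L_s/2})\,\big\{1+C\,25^me^{-n^{3/5}+Cn^{2/5}}\big\}\ \longrightarrow\ 1.\end{aligned}$$

So the total variation distance between the two laws tends to zero. With (A.20), the usual reduction to testing gives the lower bound $cr_n$. □

### A.3 Proof of Theorem 3

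Let $\phi=\nabla\theta(f)$. Taking $v=(0,0,1)$ in (4.2) gives $\mathbb E_f\psi_{f,+}=\int\phi_3f_3$. Equation (A.13) for $j=1$ reads

$$c_1(f)(x)\,\mathbb E_f(\psi_{f,+}\mid X=x)=\phi_1(x)+\mu_1.$$

For $\theta=\int Gf_1$, the mean of $\psi_{f,+}$ is zero. Hence $\sigma^2(f)\ge c\inf_\mu\|G+\mu\|^2>0$. Moments of $f_2$ are symmetric.

For $\theta=\mathcal L$, both $\int\phi_1f_1$ and $\int\phi_3f_3$ equal $\mathcal L(f)$. Integrating the last display against $f_1$ therefore gives $\mu_1=0$. As $\phi_1$ vanishes on $[0,1-a]$,

$$\sigma^2(f)\ge\mathcal L(f)^2\,P_f(X\le1-a)\ge c.$$

The functions $\psi_{f,+}$ are uniformly bounded and $\rho_n=o(n^{-1/2})$. Theorem 1 and the Berry–Esseen inequality thus give uniform asymptotic normality. Uniform consistency of $\hat\sigma$ follows from (A.11) and the boundedness of $\psi_{g,+}$.

Along a submodel in the theorem, the admissible triple has a derivative $f\tilde v\in V$ at $s=0$, where $\tilde v_+=v_+-\mathbb E_fv_+$ is the score. By (4.2), the derivative of $\theta$ is $\operatorname{Cov}_f(\psi_{f,+},v_+)$. The Cramér–Rao bound is therefore

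$$\operatorname{Cov}_f(\psi_{f,+},v_+)^2/\operatorname{Var}_fv_+.$$

Its supremum is $\sigma^2(f)$, since Lipschitz triples are dense in $\mathbb L$. □

### A.4 Proof of Theorem 4

(i) Use the factors of Section A.2 with $m=1$, the fixed frequency $\xi_1=\lceil n^{b+2}\rceil$, and

$$L_1=\log\xi_1,\qquad d_1=\eta L_1^{-\gamma},\qquad\tau_1=\eta L_1^{-\beta}.$$

The arguments given there show that $f^\xi\in\mathcal F$ and that $\theta(f^0)-\theta(f^\xi)\ge cL_1^{-(2\gamma+\beta)}$. By (A.17) and (A.19), the probability of each cell differs by $O(1/\xi_1)$ under the two densities. The total variation distance between the laws of the counts is thus $O(n^{1+b}/\xi_1)=o(1)$, which proves (i).

(ii) Rejection probabilities are continuous in the $L^1$ norm of the density. So the level condition extends to nonnegative smooth factors. For the same reason, it suffices to treat alternatives

$$F(x,y)=\sum_{l=1}^mA_l(x)B_l(y)$$

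with smooth nonnegative $A_l$ and $B_l$. Let $\chi\ge0$ be a nonzero smooth $2\pi$-periodic function supported within $\pi/(4m)$ of $2\pi\mathbb Z$. Put

$$u_1(x)=\sum_lA_l(x)\chi\Big(\xi x-\frac{2\pi l}m\Big),\qquad u_2(y)=\sum_lB_l(y)\chi\Big(\xi y+\frac{2\pi l}m\Big),\qquad u_3(z)=\frac{\chi(\xi z)}{c_\chi},$$

where $c_\chi>0$ is the mean of $\chi(s)\chi(t)\chi(s+t)$ over the torus; we take $\chi(0)>0$ to ensure this. Terms with different indices in $u_1$ and $u_2$ vanish on the support of $u_3$. Hence the average of $\Pi u$ over the two phases $\xi x$ and $\xi y$ is $F(x,y)$. In particular, $\int_{\mathcal S}\Pi u\to1$ as $\xi\to\infty$.

For almost every $(x_1,y_1,\dots,x_n,y_n)$, the $2n$ coordinates are linearly independent over $\mathbb Q$. The Kronecker–Weyl theorem then says that their multiples by $\xi$, with $\xi$ uniform on $[T,2T]$, become uniform on the $2n$-dimensional torus as $T\to\infty$. Therefore

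$$\frac1T\int_T^{2T}\prod_{i=1}^n\frac{\Pi u(x_i,y_i)}{\int_{\mathcal S}\Pi u}\,d\xi\ \longrightarrow\ \prod_{i=1}^nF(x_i,y_i)$$

almost everywhere and boundedly. The rejection probability is at most $\alpha$ under each mixture on the left, and so also under $F$. □
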